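\documentclass[letterpaper]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\col}{col}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Graph Substructure Networks Need Substructures of Size $\Omega(\log^2 n)$\\ to Distinguish All Strongly Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
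\maketitle

\begin{abstract}
Graph Substructure Networks (GSN) add rooted subgraph counts to message passing. With induced cycles or paths on at most six vertices, they separate every pair in a standard benchmark of strongly regular graphs. We determine how this success scales on the strongly regular graphs with $n=4^\nu-1$ vertices and the parameters of the symplectic graph. To distinguish all of them, substructures with $\Theta(\log^2 n)$ vertices are necessary and sufficient. When induced subgraphs are counted, the smallest adequate collection has $2^{\Theta(\log^4 n)}$ members, however large each member is allowed to be. Moreover, every graph on $c\log^2 n$ vertices must be an induced subgraph of some member, where $c>0$ is a constant. In particular, for large $n$, all induced cycles, paths, trees and cliques of every size together are not enough. This failure, and the bounds on size and number, persist when message passing is replaced by the Weisfeiler-Leman test of dimension $c\log n$. Recent results on the Weisfeiler-Leman dimension give a lower bound of order $\log n$ on the substructure size, and cannot give more. Our lower bounds come from a single construction, which plants an arbitrary graph on $(1/16-\varepsilon)\log_2^2 n$ vertices in two strongly regular graphs so that the network must count a substructure containing almost all of it.
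\end{abstract}

\section{Introduction}

Message passing neural networks distinguish no more graphs than the Weisfeiler-Leman (WL) test \cite{xu,morris}. A widely used remedy is the Graph Substructure Network (GSN) of Bouritsas, Frasca, Zafeiriou and Bronstein \cite{gsn}. It fixes a collection $\cH$ of substructures, counts their occurrences at each vertex or edge, and passes the counts to the network as features.

The main evidence in \cite{gsn} that this handles hard instances of graph isomorphism comes from strongly regular graphs. The $2$-dimensional Folklore WL test distinguishes no two such graphs with the same parameters. GSN with edge counts of induced cycles or paths on at most six vertices distinguishes all graphs in a benchmark of $4153$, each with at most $35$ vertices. The only general guarantee on substructure size in \cite{gsn} is far weaker, since it uses all graphs on $n-1$ vertices and assumes the Reconstruction Conjecture.

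This leaves three questions about a collection that is to work for all strongly regular graphs of order $n$. (a) How \emph{large} must its members be? (b) How \emph{many} must there be? (c) Can they be taken from a simple \emph{family}, such as cycles, paths, trees or cliques?

A partial answer to (a) follows from recent work. The worst-case WL dimension of strongly regular graphs is $\Theta(\log n)$ \cite{wlgroups,wlbabai,wlsrg}. As the $k$-dimensional test computes the counts of $k$-vertex substructures, size $\Omega(\log n)$ is necessary. To our knowledge this is the best previous bound, and the matching upper bound on the dimension shows that the same reduction cannot improve it.

We answer the three questions for the class $\cS_n$ of strongly regular graphs with parameters $\big(n,\frac{n+1}2,\frac{n+1}4,\frac{n+1}4\big)$, where $n=4^\nu-1$ is large. Parameters of this form dominate the benchmark: $4081$ of its graphs have them with $n=35$, up to complementation. Logarithms are to base $2$.
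\begin{enumerate}[label=(\alph*)]
\item The substructure size that GSN needs on $\cS_n$ lies between $(\frac1{16}-o(1))\log^2 n$ and $(6+o(1))\log^2 n$.
\item The number of induced substructures it needs is $2^{\Theta(\log^4 n)}$, with no restriction on their size.
\item Every graph on $c\log^2 n$ vertices, for a constant $c>0$, must be an induced subgraph of one of the induced substructures counted. Hence no proper hereditary family suffices.
\end{enumerate}
The lower bounds apply all the more to the class of all strongly regular graphs. On $\cS_n$ they show that a careful choice of induced substructures saves only constant factors, in the size and in the logarithm of the number, over counting every graph up to a size threshold.

All three lower bounds follow from Theorem~\ref{thm:main}, which also covers WL tests of dimension up to a small multiple of $\log n$. The extra logarithm has a simple source. A vertex of our graphs is a vector of $\Theta(\log n)$ bits, and the isomorphisms we use are indexed by square matrices, which have $\Theta(\log^2 n)$ bits. We impose nearly as many linear equations on such a matrix as it has entries, and store each equation in its own set of vertices. The equations are inconsistent, but a substructure has to visit almost all of these sets to detect this. We are free to choose the graph that it sees on the way.

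\section{Preliminaries}

Graphs are finite, simple and undirected. We write $G-A$ for the graph obtained by deleting the vertex set $A$, and $[M]=\{1,\dots,M\}$. A graph is \emph{strongly regular} with parameters $(n,d,\lambda,\mu)$ if it is $d$-regular on $n$ vertices and two distinct vertices have $\lambda$ common neighbours when adjacent and $\mu$ otherwise. A class of graphs is \emph{hereditary} if it is closed under taking induced subgraphs, and \emph{proper} if it omits some graph.

\subsection{Embeddings \& rooted counts}

An \emph{embedding} of $H$ in $G$ is an isomorphism from $H$ onto an induced subgraph of $G$. For tuples $\ba$ in $H$ and $\bx$ in $G$ of equal length, $\emb(H,\ba;G,\bx)$ is the number of embeddings that send $\ba$ to $\bx$. For empty tuples we write $\emb(H;G)$. The \emph{type} of a tuple records which entries are equal and which are adjacent.

Following \cite{gsn}, substructures counted as induced subgraphs are called \emph{graphlets}, and those counted as arbitrary subgraphs are called \emph{motifs}. Unless stated otherwise, $\cH$ is a collection of graphlets. It may depend on $n$, be infinite, and contain disconnected graphs. We let $\tau(\bx)$ consist of the type of $\bx$ and the numbers $\emb(H,\ba;G,\bx')$ for all $H\in\cH$, all subtuples $\bx'$ of $\bx$ and all $\ba$.

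\subsection{Weisfeiler-Leman tests with substructure counts}

For $k\ge1$, the \emph{$k$-GSN test with collection $\cH$} colours the $k$-tuples of $G$ by $\col^0(\bx)=\tau(\bx)$ and
\begin{equation}\label{eq:test}
\col^{t+1}(\bx)=\Big(\col^t(\bx),\ \big\{\!\!\big\{\big(\tau(\bx,v),\col^t(\bx_{v,1}),\dots,\col^t(\bx_{v,k})\big): v\in V(G)\big\}\!\!\big\}\Big).
\end{equation}
Here $\bx_{v,j}$ is $\bx$ with its $j$-th entry replaced by $v$, and double braces denote a multiset. The test \emph{distinguishes} two graphs if their multisets of colours differ for some $t$.

The vertex features of GSN-v and the edge features of GSN-e \cite{gsn} are sums of $\emb(H,\ba;G,\bx)/|\mathrm{Aut}(H)|$ over an orbit of vertices or edges $\ba$. So the $1$-GSN test is at least as powerful as both networks, at any depth and width. For $k\ge2$ the test contains the Folklore test $k$-FWL. We show that it fails by means of the following form of the bijective pebble game \cite{hella}.

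\begin{lemma}\label{lem:game}
Let $\sim$ relate tuples of $G$ to tuples of $G'$ of the same length, at most $k+1$. Suppose that:
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item the empty tuples are related, and $\sim$ is preserved by deleting or reordering entries in the same way on both sides;
\item if $\bx\sim\by$ have length at most $k$, there is a bijection $\pi:V(G)\to V(G')$ with $(\bx,v)\sim(\by,\pi(v))$ for all $v$;
\item if $\bx\sim\by$, then $\tau(\bx)=\tau(\by)$.
\end{enumerate}
Then the $k$-GSN test does not distinguish $G$ and $G'$.
\end{lemma}

\begin{proof}
Related $k$-tuples have equal colours, by induction on $t$. Indeed, the bijection in (B2) matches the terms of the multisets in \eqref{eq:test}, by (B1) and (B3). Applying (B2) $k$ times, starting from the empty tuples, gives a bijection $V(G)^k\to V(G')^k$ that sends each tuple to a related one.
\end{proof}

\section{Hard Strongly Regular Graphs for GSN}

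Throughout this section we fix $0<\varepsilon<1/16$, take $\nu$ sufficiently large in terms of $\varepsilon$, and put
\[
n=4^\nu-1,\qquad q=\big\lfloor(\tfrac1{16}-\varepsilon)\log^2 n\big\rfloor,\qquad m=\big\lfloor\tfrac{\nu-3}2\big\rfloor,\qquad M=\lfloor(1-\varepsilon)m^2\rfloor .
\]
Since $m=(\frac14+o(1))\log n$, we have $M\ge q$ and $m\ge\frac15\log n$. All linear algebra is over $\F$.

\subsection{A parity system with rank-one equations}

Our equations have the form $\varphi_i\cdot Tu_i=c_i$, where the unknown $T$ is a matrix. Their left-hand sides will sum to zero. A partial sum will have low rank only if it uses very few of the equations or nearly all of them (proof in Appendix~\ref{app:system}).

\begin{lemma}\label{lem:system}
There are distinct nonzero vectors $u_1,\dots,u_M\in\F^m$ and vectors $\varphi_1,\dots,\varphi_M\in\F^m$ such that the matrices $X_S=\sum_{i\in S}\varphi_iu_i^{\top}$, for $S\subseteq[M]$, satisfy:
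\begin{enumerate}[label=\textup{(\roman*)}]
\item $X_{[M]}=0$;
\item if $r$ is an integer with $1\le r\le\varepsilon m/10$ and $\rank X_S\le r$, then $\min(|S|,M-|S|)<6r$.
\end{enumerate}
\end{lemma}

Let $U=\F^m$, $W=\F^{\nu-3-m}$ and $Z=\F^3$. The dimension of $W$ is $m$ or $m+1$, and we regard each $\varphi_i$ as a vector of $W$ by appending a zero if needed. For a matrix $T:U\to W$ define $\partial T\in\F^M$ by $(\partial T)_i=\varphi_i\cdot Tu_i$. With the pairing $T\bullet X=\sum_{a,b}T_{ab}X_{ab}$ we have
\begin{equation}\label{eq:pair}
\sum_{i\in S}(\partial T)_i=T\bullet X_S .
\end{equation}
In particular, $\partial T$ always has even weight.

\subsection{From the parity system to graphs}

Let $V=(U\times W\times Z)^2$, so that $|V|=n+1$. We write its elements as $x=(u,w,z,\alpha,\beta,\gamma)$ and use the nondegenerate alternating form
\[
\langle x,x'\rangle=u\cdot\alpha'+u'\cdot\alpha+w\cdot\beta'+w'\cdot\beta+z\cdot\gamma'+z'\cdot\gamma .
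\]
The symplectic graph joins nonzero $x,x'$ when $\langle x,x'\rangle=1$. We modify it in two ways.

The first modification plants an arbitrary graph $R$ with vertex set $[M]$. Define $\rho:U\times U\to\F$ by $\rho(u_i,u_j)=1$ when $ij$ is an edge of $R$, and $\rho=0$ on all other pairs.

The second stores a right-hand side $c\in\F^M$. Equation $i$ is assigned the \emph{fibre}
\[
A_i=\{(u_i,w,z,0,0,0):w\in W,\ z\in Z\}.
\]
The fibres are disjoint and avoid $0$. A vector of $A_i$ is \emph{marked} if $\varphi_i\cdot w=c_i$, and vectors outside the fibres are unmarked. Let $\chi_c:V\to\F$ be the indicator of the marked vectors, and let $\theta(x)=\gamma_1\gamma_2\gamma_3$. Set
\begin{equation}\label{eq:adj}
b_c(x,x')=\langle x,x'\rangle+\rho(u,u')+\chi_c(x)\theta(x')+\theta(x)\chi_c(x').
\end{equation}
This function is symmetric, and $b_c(x,x)=b_c(0,x)=0$. The graph $G_c$ has vertex set $V\setminus\{0\}$ and joins $x,x'$ when $b_c(x,x')=1$. Finally, a matrix $T:U\to W$ acts on $V$ by
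\[
g_T(u,w,z,\alpha,\beta,\gamma)=(u,\ w+Tu,\ z,\ \alpha+T^{\top}\beta,\ \beta,\ \gamma).
\]
Note that $g_Tg_{T'}=g_{T+T'}$. We write $e_1,\dots,e_M$ for the standard basis of $\F^M$. The properties we need are the following (proofs in Appendices~\ref{app:srg} and~\ref{app:noniso}).

\begin{proposition}\label{prop:graphs}
For every graph $R$ on $[M]$ and every $c\in\F^M$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $G_c\in\cS_n$.
\item $g_T$ is an isomorphism from $G_c$ to $G_{c+\partial T}$ and maps each fibre onto itself.
\item $G_{e_i}-A_i=G_0-A_i$ for every $i$.
\item For $i\ne j$, a vertex of $A_i$ and a vertex of $A_j$ are adjacent in $G_c$ exactly when $ij$ is an edge of $R$.
\item If $c$ has odd weight, then $G_c$ is not isomorphic to $G_0$.
\end{enumerate}
\end{proposition}

\subsection{What must a useful substructure contain?}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1/16$ and let $n=4^\nu-1$ be sufficiently large. For every graph $R$ on at most $(\frac1{16}-\varepsilon)\log^2n$ vertices there are non-isomorphic $G,G'\in\cS_n$ with the following property. If $1\le k\le\frac{\varepsilon}{200}\log n$ and the $k$-GSN test with a graphlet collection $\cH$ distinguishes $G$ and $G'$, then some $H\in\cH$ contains an induced copy of $R-C$, for a set $C$ of fewer than $48k$ vertices.
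\end{theorem}

\begin{proof}
Adding isolated vertices to $R$ only strengthens the conclusion, so assume that $V(R)=[M]$. Let $k$ be in the stated range. Then $4k\le\varepsilon m/10$, and $100k\le M$ because $n$ is large. All tuples below have length at most $k+1$.

\runin{The equations pinned by a tuple.}
Let $\Fix(\bx)$ be the space of matrices $T$ for which $g_T$ fixes every entry of $\bx$. If the $j$-th entry has coordinates $u^{(j)}$ and $\beta^{(j)}$, this space is defined by $Tu^{(j)}=0$ and $T^\top\beta^{(j)}=0$ for all $j$. Its annihilator under $\bullet$ therefore consists of the matrices
\[
\sum_j\Big(\psi_j\,(u^{(j)})^{\top}+\beta^{(j)}\,\omega_j^{\top}\Big),\qquad \psi_j\in W,\ \omega_j\in U,
\]
each of which has rank at most $2(k+1)\le4k$.

Call $S\subseteq[M]$ \emph{pinned} by $\bx$ if $X_S$ lies in this annihilator. By \eqref{eq:pair}, the indicator vectors of the pinned sets form the orthogonal complement of $\partial(\Fix(\bx))$ in $\F^M$. Pinned sets are thus closed under symmetric difference and, by Lemma~\ref{lem:system}(i), under complement. By Lemma~\ref{lem:system}(ii), a pinned set or its complement has fewer than $24k$ elements.

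Call a pinned set \emph{small} if it has fewer than $M/2$ elements, and hence fewer than $24k$. Let $\cl(\bx)$ be the union of the small pinned sets. Since $48k<M/2$, the small pinned sets form a group under symmetric difference. Each element of $\cl(\bx)$ lies in exactly half of them, so their average size is $|\cl(\bx)|/2$. This gives
\begin{equation}\label{eq:cl}
|\cl(\bx)|<48k .
\end{equation}
If $i,j\notin\cl(\bx)$, a small pinned set contains neither of them, and every other pinned set contains both. So $e_i+e_j$ is orthogonal to all pinned sets, that is,
\begin{equation}\label{eq:move}
e_i+e_j\in\partial(\Fix(\bx))\qquad\text{for all } i,j\notin\cl(\bx).
\end{equation}
The set $\cl(\bx)$ depends only on the $u$- and $\beta$-coordinates of the entries, and not on $k$. It can only grow when entries are added.

\runin{The two graphs.}
Choose an index $i_0$ outside $\cl(\emptyset)$, where $\emptyset$ is the empty tuple, and put $G=G_0$ and $G'=G_{e_{i_0}}$. By Proposition~\ref{prop:graphs} these are non-isomorphic members of $\cS_n$, and they do not depend on $k$. Suppose that no $H\in\cH$ contains an induced copy of $R-C$ with $|C|<48k$. We verify the conditions of Lemma~\ref{lem:game}.

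Call $T$ an \emph{$i$-witness} for $(\bx,\by)$ if $g_T(\bx)=\by$ and $\partial T=e_{i_0}+e_i$. By Proposition~\ref{prop:graphs}(ii) and (iii), $g_T$ then restricts to an isomorphism
\begin{equation}\label{eq:partial}
G-A_i=G_{e_i}-A_i\ \longrightarrow\ G'-A_i .
\end{equation}
Let $\bx\sim\by$ if there is an $i$-witness for some $i\notin\cl(\bx)$. In that case there is one for \emph{every} $i\notin\cl(\bx)$, as we see by adding a matrix supplied by \eqref{eq:move}.

\runin{Conditions (B1) and (B2).}
The zero matrix is an $i_0$-witness for the empty tuples. Deleting or reordering entries keeps a witness valid and does not enlarge $\cl(\bx)$. This proves (B1).

Let $\bx\sim\by$ have length at most $k$. Partition the vertices into classes according to their coordinates $(u,\beta)$. The set $\cl(\bx,v)$ is the same for all $v$ in a class. For each class choose an index $i\notin\cl(\bx,v)$. Then $i\notin\cl(\bx)$, so we can choose an $i$-witness $T$ for $(\bx,\by)$, and we set $\pi=g_T$ on that class. Every $g_T$ permutes every class, so $\pi$ is a bijection. The chosen $T$ shows that $(\bx,v)\sim(\by,\pi(v))$. This proves (B2).

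\runin{Condition (B3).}
Let $\bx\sim\by$. By \eqref{eq:cl}, some $i\notin\cl(\bx)$ has a fibre that contains no entry of $\bx$. Then \eqref{eq:partial} shows that $\bx$ and $\by$ have the same type.

Now let $H\in\cH$, and let $f$ be an embedding of $H$ in $G$ or in $G'$. If the image of $f$ met $A_i$ for every $i\notin\cl(\bx)$, one vertex from each of these fibres would induce $R-\cl(\bx)$, by Proposition~\ref{prop:graphs}(iv). Our assumption and \eqref{eq:cl} exclude this. Let $\iota(f)$ be the least $i\notin\cl(\bx)$ such that the image misses $A_i$.

Fix $i\notin\cl(\bx)$ and an $i$-witness $T$ for $(\bx,\by)$. By \eqref{eq:partial}, the map $f\mapsto g_T\circ f$ is a bijection from the embeddings of $H$ in $G$ that miss $A_i$ to the embeddings in $G'$ that miss $A_i$. It preserves the set of fibres met, so it preserves $\iota$. Also, $f(\ba)=\bx$ if and only if $g_T(f(\ba))=\by$. Hence the embeddings with $\iota=i$ contribute equally to $\emb(H,\ba;G,\bx)$ and to $\emb(H,\ba;G',\by)$. Summing over $i$ shows that these counts agree. By (B1) the same holds for subtuples, so $\tau(\bx)=\tau(\by)$.

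By Lemma~\ref{lem:game}, the test does not distinguish $G$ and $G'$.
\end{proof}

\subsection{How large, how many, and from which family?}

\begin{corollary}\label{cor:three}
Let $0<\varepsilon<1/16$, let $n=4^\nu-1$ be sufficiently large, and let $q=\lfloor(\frac1{16}-\varepsilon)\log^2n\rfloor$ and $1\le k\le\frac\varepsilon{200}\log n$. Suppose that the $k$-GSN test with a graphlet collection $\cH$ distinguishes every two non-isomorphic graphs of $\cS_n$. Then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item some member of $\cH$ has more than $q-48k$ vertices;
\item $|\cH|\ge2^{q^2/2-O(\log^3n)}$;
\item every graph on at most $q/(48k)$ vertices is an induced subgraph of a member of $\cH$.
\end{enumerate}
Part \textup{(a)} also holds if rooted motif counts or rooted homomorphism counts are used.
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main} to any $R$ on $q$ vertices. A rooted motif or homomorphism count of an $s$-vertex graph is a linear combination of rooted graphlet counts on at most $s$ vertices: classify the maps by the vertices they identify and by the edges among their images. This gives the last statement.

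For (b), discard the members with more than $n$ vertices, whose counts are zero. By Theorem~\ref{thm:main}, each of the $2^{\binom q2}$ graphs $R$ on $[q]$ can be described by a member $H\in\cH$, a set $C\subseteq[q]$ with $|C|<48k$, an embedding of $R-C$ in $H$, and the edges of $R$ that meet $C$. Thus $2^{\binom q2}\le|\cH|\cdot2^q\cdot n^q\cdot2^{48kq}$.

For (c), let $R$ consist of $48k$ disjoint copies of the given graph. At least one copy avoids $C$.
\end{proof}

For GSN itself, $k=1$ and $\varepsilon$ is arbitrary. The bounds in (a) and (b) become $(\frac1{16}-o(1))\log^2n$ and $2^{(1/512-o(1))\log^4n}$. Moreover, a single pair of graphs defeats all small graphlets and a whole hereditary family at once.

\begin{corollary}\label{cor:hereditary}
Let $\mathcal C$ be a proper hereditary class and let $0<\varepsilon<1/16$. For every sufficiently large $n=4^\nu-1$ there are non-isomorphic $G,G'\in\cS_n$ such that, for all $1\le k\le\frac\varepsilon{200}\log n$, the $k$-GSN test fails on $G,G'$ with the graphlet collection consisting of $\mathcal C$ and all graphs on at most $q-48k$ vertices.
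\end{corollary}

\begin{proof}
Fix a graph $F\notin\mathcal C$. Let $R$ consist of $\lfloor q/|V(F)|\rfloor$ disjoint copies of $F$, padded to $q$ vertices. For large $n$ there are at least $48k$ copies. If $|C|<48k$, then $R-C$ contains an induced $F$ and has more than $q-48k$ vertices, so it embeds in no member of the collection.
\end{proof}

The graphs with no induced $K_4$ minus an edge form one such class. It contains all cycles, paths, trees and cliques, which are the four families used in \cite{gsn}.

\subsection{Are the bounds tight?}

Two distinct vertices of a graph in $\cS_n$ have neighbourhoods that differ in $(n+1)/2$ vertices. This property alone gives a matching upper bound (proof in Appendix~\ref{app:upper}).

\begin{theorem}\label{thm:upper}
Fix $0<\eta<1$ and put $\kappa=-\log(1-\eta)$. Let $G,G'$ be non-isomorphic graphs on $n$ vertices, in each of which the neighbourhoods of any two distinct vertices differ in at least $\eta n$ vertices. Then $\emb(H;G)\ne\emb(H;G')$ for some connected graph $H$ on at most $(2\kappa^{-2}+4\kappa^{-1}+o(1))\log^2n$ vertices.
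\end{theorem}

GSN obtains $\emb(H;G)$, up to a fixed factor, by summing its structural features. With $\eta=1/2$ we conclude that the connected graphs on at most $(6+o(1))\log^2n$ vertices suffice for $\cS_n$. There are $2^{O(\log^4n)}$ of them. So parts (a) and (b) of Corollary~\ref{cor:three} are tight up to constant factors in the size and in the exponent, and so is the size in (c) for fixed $k$. The range of $k$ also has the right order, because $O(\log n)$-FWL identifies every strongly regular graph with no substructures at all \cite{wlbabai}.

\section{Related Work}

\subsection{Expressive power of substructure counts}

\noindent\textbf{General graphs.}\ Barcel\'o et al.\ \cite{barcelo} characterise message passing with vertex-rooted counts and bound it in the WL hierarchy by treewidth. Zhang et al.\ \cite{zhang} show that GSN with a fixed collection cannot solve biconnectivity problems. N\'ydl \cite{nydl} constructs, for every $\delta<1$, non-isomorphic graphs with the same induced subgraph counts on $\lfloor\delta n\rfloor$ vertices. Theorem~\ref{thm:upper} rules out such examples in $\cS_n$.

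\runin{Strongly regular graphs.}
Fuhlbr\"uck, K\"obler and Verbitsky \cite{fkv} show that rooted motif counts of short paths and cycles are determined by the parameters. In a graph with the $t$-vertex condition, counts on $t$ vertices rooted at a pair depend only on the type of the pair. The survey \cite{bik} records examples with $t$ up to $7$ in which this is not explained by automorphisms.

The closest results concern the WL dimension. A lower bound of $\Omega(\log n)$ for Latin square graphs is given in \cite[Corollary 3.5]{wlgroups}, and an upper bound of $O(\log n)$ for all strongly regular graphs in \cite{wlbabai}; see also \cite{wlsrg}. The case $\cH=\emptyset$ of Theorem~\ref{thm:main} gives another logarithmic lower bound on the dimension, for which we claim no novelty. Our contribution is the control of substructures that are much larger than the WL dimension.

\subsection{Origins of the techniques}

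Hiding one violated parity equation and moving it away from an observer is the idea of Cai, F\"urer and Immerman \cite{cfi}; see \cite{implicit} for recent WL lower bounds from parity systems. Lemma~\ref{lem:system} is an analogue, for matrix rank, of the expansion conditions used in proof complexity \cite{bw}. The last two terms of \eqref{eq:adj} are a variant of Godsil-McKay switching \cite{gm}. Switchings of the symplectic graph are studied in \cite{ah,bik}. The term $\rho$ uses the kind of freedom found in Fon-Der-Flaass's construction \cite{fdf}, whose kinship with \cite{cfi} is discussed in \cite{cggp}. Proving non-isomorphism by comparing homogeneous and inhomogeneous linear systems follows Roberson \cite{roberson}. The upper bound uses the random distinguishing sets of Babai \cite{babai} and a standard halving argument, in the spirit of M\"uller \cite{muller}.

\section{Conclusion}

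On strongly regular graphs with the symplectic parameters, GSN needs substructures of size $\Theta(\log^2n)$ and $2^{\Theta(\log^4n)}$ graphlets, and no proper hereditary family of graphlets suffices. The results are asymptotic and do not conflict with experiments on $35$ vertices. For motifs we prove only the bound on size, so the power of very long non-induced paths and cycles on these graphs remains undecided here. We also leave open the leading constant, and whether size $O(\log^2n)$ suffices for sparse strongly regular graphs.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma \ref{lem:system}}\label{app:system}

\begin{proof}
We choose first the $u_i$ and then the $\varphi_i$ at random. All limits are as $m\to\infty$.

\runin{The vectors $u_i$.}
Take $u_1,\dots,u_M$ independent and uniform in $\F^m$, and let $U_S$ be the span of $\{u_i:i\in S\}$. With probability $1-o(1)$ they are distinct and nonzero and satisfy:
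\begin{enumerate}[label=(P\arabic*)]
\item $\dim U_S\ge|S|/2$ whenever $|S|\le m/2$;
\item $\dim U_S\ge m-1$ whenever $|S|\ge M/2$, and $\dim U_S\ge m-8$ whenever $|S|\ge M/256$.
\end{enumerate}
If (P1) fails for a set of size $s$, more than $s/2$ of its vectors lie in the span of their predecessors in that set. Each such event has conditional probability at most $2^{-m/2}$. So (P1) fails with probability at most $\sum_{s\ge1}M^s2^s2^{-ms/4}=o(1)$.

If (P2) fails, some subspace of codimension $2$ or $9$ contains at least twice the expected number of the $u_i$. There are at most $2^{2m}+2^{9m}$ such subspaces, and by Hoeffding's inequality each does so with probability $e^{-\Omega(m^2)}$. Fix $u_1,\dots,u_M$ with all these properties.

\runin{The vectors $\varphi_i$.}
Let $K=\{\xi\in\F^M:\sum_i\xi_iu_i=0\}$. Take $\xi^1,\dots,\xi^m$ independent and uniform in $K$, and put $\varphi_i=(\xi^1_i,\dots,\xi^m_i)$. Row $j$ of $X_S$ is $\sum_{i\in S}\xi^j_iu_i$, so (i) holds. Consequently $X_S=X_{[M]\setminus S}$, and for (ii) we may assume $|S|\le M/2$.

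The linear map $\xi\mapsto\sum_{i\in S}\xi_iu_i$ sends $K$ onto $D_S=U_S\cap U_{[M]\setminus S}$. Hence the rows of $X_S$ are independent and uniform in $D_S$. By (P2), $\dim D_S\ge\dim U_S-1$.

Let $r\le d\le\dim D_S$, and project $D_S$ onto a fixed $d$-dimensional quotient. If $\rank X_S\le r$, the $m$ projected rows lie in one of at most $2^{dr}$ subspaces of dimension $r$. Therefore
\begin{equation}\label{eq:rank}
\Pr[\rank X_S\le r]\le2^{dr-m(d-r)} .
\end{equation}
When $2r\le d\le m/2$, the right-hand side is at most $2^{-md/4}$.

Fix $1\le r\le\varepsilon m/10$. We sum \eqref{eq:rank} over the sets $S$ whose size $s$ satisfies $6r\le s\le M/2$.
\begin{itemize}
\item If $s\le m/2$, take $d=\lceil s/2\rceil-1$, as (P1) allows. Since $s\ge6$, we have $d\ge s/3\ge2r$. These sets contribute at most $\sum_{s\ge1}M^s2^{-ms/12}$.
\item If $m/2<s<M/256$, then (P1), applied to a subset, gives $\dim D_S\ge m/4-2$. Take $d=\lceil m/5\rceil\ge2r$. There are at most $(256e)^{M/256}\le2^{m^2/25}$ such sets, and each contributes at most $2^{-m^2/20}$.
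\item If $s\ge M/256$, take $d=m-9$, as (P2) allows. There are at most $2^{(1-\varepsilon)m^2}$ such sets, and each contributes at most $2^{2mr-m(m-9)}\le2^{-(1-\varepsilon/5)m^2+9m}$.
\end{itemize}
Each of the three totals is $o(1/m)$. A union bound over $r$ shows that (ii) holds with probability $1-o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:graphs}(i)--(iv): the graphs are strongly regular}\label{app:srg}

\begin{proof}
(i) We show that for distinct $x,x'\in V$,
\begin{equation}\label{eq:hadamard}
\sum_{y\in V}(-1)^{b_c(x,y)+b_c(x',y)}=0 .
\end{equation}
Write $y=(\bar u,\bar w,\bar z,\bar\alpha,\bar\beta,\bar\gamma)$. The exponent is
\[
\langle x+x',y\rangle+\rho(u,\bar u)+\rho(u',\bar u)+\big(\chi_c(x)+\chi_c(x')\big)\theta(y)+\big(\theta(x)+\theta(x')\big)\chi_c(y).
\]
Recall that $\chi_c$ does not depend on the $z$-coordinate and that $\theta$ depends only on the $\gamma$-coordinate. If $\gamma\ne\gamma'$, then $\bar z$ occurs only in the term $(\gamma+\gamma')\cdot\bar z$, and the sum over $\bar z$ vanishes. So assume $\gamma=\gamma'$, which removes the last term of the exponent.

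If $u\ne u'$, the sum over $\bar\alpha$ vanishes. If $u=u'$, the terms with $\rho$ cancel, and the sum over $(\bar u,\bar w,\bar\beta)$ vanishes unless $(\alpha,\beta,w)=(\alpha',\beta',w')$. In the remaining case $x$ and $x'$ differ only in $z$. Then $\chi_c(x)=\chi_c(x')$, the exponent is $(z+z')\cdot\bar\gamma$, and the sum over $\bar\gamma$ vanishes. This proves \eqref{eq:hadamard}.

Taking $x'=0$ shows that every vertex has degree $(n+1)/2$. For distinct nonzero $x,x'$, equation \eqref{eq:hadamard} says that their neighbourhoods differ in $(n+1)/2$ vertices. They therefore have $(n+1)/4$ common neighbours.

(ii) The map $g_T$ is a linear involution. It changes $\langle x,x'\rangle$ by
\[
u\cdot T^\top\beta'+u'\cdot T^\top\beta+Tu\cdot\beta'+Tu'\cdot\beta=0 .
\]
It fixes $u$ and $\gamma$, so it preserves $\rho$ and $\theta$. On $A_i$ it acts by $w\mapsto w+Tu_i$, which adds $(\partial T)_i$ to $\varphi_i\cdot w$. Thus it maps each fibre onto itself, and $\chi_{c+\partial T}(g_Tx)=\chi_c(x)$ for all $x$. Now apply \eqref{eq:adj}.

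(iii) The functions $\chi_{e_i}$ and $\chi_0$ agree outside $A_i$.

(iv) On the fibres $\alpha$, $\beta$ and $\gamma$ are zero, so only the term $\rho(u_i,u_j)$ of \eqref{eq:adj} survives.
\end{proof}

\subsection{Proof of Proposition \ref{prop:graphs}(v): the graphs are not isomorphic}\label{app:noniso}

\begin{proof}
Let $c$ have odd weight, and suppose that $f$ is an isomorphism from $G_0$ to $G_c$. Extend it by $f(0)=0$, so that $b_0(x,y)=b_c(fx,fy)$ on $V\times V$. Densities below are relative to $V$, and $c'$ stands for either $0$ or $c$.

\runin{The map $f$ is linear and preserves the marks.}
Let $Y$ be the set of vectors whose $u$-coordinate is one of $u_1,\dots,u_M$. Its density is $M/2^m<1/16$. For $y\notin Y$ and every $x$,
\begin{equation}\label{eq:near}
b_{c'}(x,y)=\langle x,y\rangle+\chi_{c'}(x)\theta(y).
\end{equation}
The support of $\theta$ has density $1/8$. So outside a fixed set of $y$ of density less than $3/16$, we have $b_{c'}(x,y)=\langle x,y\rangle$ for all $x$.

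It follows that the set of $y$ with $b_{c'}(x,y)+b_{c'}(x',y)+b_{c'}(x'',y)=1$ has density less than $3/16$ if $x+x'+x''=0$, and more than $5/16$ otherwise. As $f$ preserves this density, $f$ is linear.

For fixed $x$, the linear function $y\mapsto\langle x,y\rangle+\langle fx,fy\rangle$ vanishes outside a set of density less than $3/8$, so it is zero. Thus $f$ preserves the form. By \eqref{eq:near}, the set of $y$ with $b_{c'}(x,y)\ne\langle x,y\rangle$ has density more than $1/16$ if $x$ is marked, and less than $1/16$ otherwise. Hence $f$ maps the marked vectors of $G_0$ onto those of $G_c$.

\runin{No linear bijection does this.}
Let $\Lambda(c')$ be the number of linear maps $L:U\to V$ such that $\chi_{c'}(Lu_i)=1$ for all $i$. Composition with $f$ gives $\Lambda(0)=\Lambda(c)$.

Write $L=(L_1,\dots,L_6)$ according to the six coordinates of $V$. The condition on $L$ says that $L_4,L_5,L_6$ vanish on every $u_i$, that $L_1u_i=u_{\sigma(i)}$ for some map $\sigma:[M]\to[M]$, and that
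\begin{equation}\label{eq:lift}
\varphi_{\sigma(i)}\cdot L_2u_i=c'_{\sigma(i)}\qquad\text{for all } i\in[M].
\end{equation}
The map $\sigma$ is determined by $L_1$, and only \eqref{eq:lift} involves $c'$. For fixed $L_1$ this is a linear system in $L_2$, which is homogeneous when $c'=0$. So it has at least as many solutions for $c'=0$ as for $c'=c$. When $L_1$ is the identity, the system reads $\partial L_2=c'$. This is solvable for $c'=0$, and unsolvable for $c'=c$ because $\partial L_2$ has even weight. Hence $\Lambda(0)>\Lambda(c)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Put
\[
t=\Big\lceil\frac{2\log n+1}{\kappa}\Big\rceil,\qquad s=\Big\lceil\frac{(t+2)\log n+3}{\kappa}\Big\rceil,\qquad \ell=\lceil t\log n\rceil+2 .
\]
Then $s\ge t$ and $s+2\ell=(2\kappa^{-2}+4\kappa^{-1}+o(1))\log^2n$. Suppose that $\emb(H;G)=\emb(H;G')$ for all connected $H$ on at most $s+2\ell$ vertices.

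The same then holds for disconnected $H$, by induction on the number of components. Indeed, if $H$ is the disjoint union of $H_1$ and $H_2$, then $\emb(H_1;\cdot)\emb(H_2;\cdot)-\emb(H;\cdot)$ counts the pairs of embeddings whose images intersect or are joined by an edge. This is a fixed linear combination of counts of graphs with fewer components and no more vertices than $H$. Consequently $G$ and $G'$ have equally many tuples of each type of length at most $s+2\ell$.

\runin{A type all of whose tuples label the graph.}
The \emph{trace} of a vertex on a tuple is its vector of adjacencies to the entries. A tuple is \emph{separating} if all $n$ vertices have different traces. In either graph, a uniformly random $j$-tuple fails to be separating with probability at most $\binom n2 2^{-\kappa j}$. This is at most $1/4$ for $j=t$ and at most $n^{-t}/16$ for $j=s$.

For a type $P$ of length $s$, let $N(P)$ be the common number of tuples of type $P$ in $G$ and in $G'$. Let $a(P)$ count those in $G$ whose first $t$ entries are not separating. Let $b(P)$ count those, in both graphs together, that are not separating. Then
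\[
\sum_P\big(2a(P)+2n^tb(P)\big)\le\tfrac12n^s+\tfrac14n^s<n^s=\sum_PN(P).
\]
Fix $P$ with $2a(P)+2n^tb(P)<N(P)$. A tuple of type $P$ whose first $t$ entries are separating is determined by these entries, since $P$ prescribes the traces of the others. So $N(P)-a(P)\le n^t$. As $a(P)<N(P)/2$, we get $0<N(P)<2n^t$, and therefore $b(P)=0$. Thus every tuple of type $P$, in either graph, is separating.

\runin{Isolating one labelled copy.}
For a tuple $\bx$ of type $P$ and $\sigma,\sigma'\in\{0,1\}^s$, let $E_{\sigma,\sigma'}(\bx)$ be the number of ordered pairs of adjacent vertices with traces $\sigma$ and $\sigma'$. This number is $0$ or $1$. The vector $E(\bx)$ lists the edges of the graph after each vertex is renamed by its trace. Since $G$ and $G'$ have the same order and are not isomorphic, no vector arises from both. In total there are fewer than $4n^t\le2^\ell$ vectors.

While at least two distinct vectors remain, choose a coordinate on which they do not all agree, and keep those with its less frequent value, breaking ties arbitrarily. After at most $\ell$ steps exactly one vector remains. Hence some product of at most $\ell$ factors, each of the form $E_{\sigma,\sigma'}$ or $1-E_{\sigma,\sigma'}$, equals $1$ on this vector and $0$ on all the others. The sum of this product over the tuples of type $P$ is positive in one graph and zero in the other.

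On the other hand, expand the product. The sum of a monomial of degree $j\le\ell$ over the tuples of type $P$ counts the $(s+2j)$-tuples whose type lies in a prescribed set. It is therefore the same in both graphs, a contradiction.
\end{proof}

\end{document}
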